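# The Cost of Local $f$-Modeling for Empirical Bayes Inference with Unequal and Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal means problem with unequal and unknown variances, the marginal density of $(x,s^2)$ near an observation determines its entire posterior distribution. Zhao and Sugasawa (2026) base a method of inference on this fact. We determine what such locality costs. The degrees of freedom $k\ge2$ are fixed, the mean has a bounded prior density, the marginal density at the target observation is bounded below, and the joint prior is otherwise arbitrary.

With the whole sample of $n$ units, the minimax error for a posterior probability is of order $(\log n)^{-1/2}$. With the observations in a fixed open window on which $s^2$ is bounded, it is of order $(\log n)^{-1/4}$. With those within $n^{-\gamma}$, $0<\gamma<1/2$, of the curve used by Zhao and Sugasawa's univariate moment generating function, it is of order $1/\log\log n$. These lower bounds hold in every relative neighborhood of a Student–inverse-gamma prior. A fixed window also limits the ordinary posterior mean to the exact rate $(\log n)^{-k/2}$, although the precision-weighted Tweedie rule keeps a polynomial rate.

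## 1 Introduction

Since Robbins (1956), empirical Bayes theory has sought to express Bayes rules through the distribution of the observations. In the normal means model with known variance, Tweedie's formula gives the posterior mean as $x+\sigma^2f'(x)/f(x)$ (Efron, 2011). Under light-tailed priors this rule can be learned at a nearly parametric rate (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). Posterior probabilities are harder, since they involve derivatives of $f$ of every order (Torres, 2026). Xie (2026) showed that posterior quantiles inherit the logarithmic minimax rates of normal deconvolution (Fan, 1991).

In many applications the variances are unequal and must be estimated, so that one observes
$$x_i\mid\theta_i,\sigma_i^2\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\mid\sigma_i^2\sim\sigma_i^2\chi_k^2/k.\tag{1}$$
Under the loss $(\hat\theta-\theta)^2/\sigma^2$, the Bayes rule is again a function of the marginal density and its first derivatives (Banerjee et al., 2020; Zhao and Sugasawa, 2026). The ordinary posterior mean involves an integral over larger sample variances. This was shown by Ho (2025), who obtained nearly parametric regret under tail conditions and a lower bound on the variances.

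Zhao and Sugasawa (2026) go further. For an arbitrary joint prior, they express the posterior moment generating function (MGF) of $(\theta/\sigma^2,1/\sigma^2)$ near the origin through the marginal density near $(x,s^2)$. They estimate $\mathbb P(\theta\le z\mid x,s^2)$ by inverting the univariate MGF of $(\theta-z)/\sigma^2$, and mention bivariate inversion as an alternative. They leave the theory of this inversion open. To our knowledge, no upper or lower rate is known for either version.

This paper gives matching bounds for both, by restricting an otherwise arbitrary estimator to a window of the sample space. For fixed $k\ge2$ and the class $\mathcal G_B$ of Section 2, the minimax absolute errors have the following orders.

| Observations used | Posterior probability | Posterior mean |
|---|---|---|
| Near the curve of the univariate MGF | $1/\log\log n$ | not considered |
| In a fixed window with bounded $s^2$ | $(\log n)^{-1/4}$ | $(\log n)^{-k/2}$ |
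| All with $s^2\le D$, where $D\ge1$ | $\{\min(D,\log n)\log n\}^{-1/4}$ | $(D\log n)^{-k/2}$ for $D\le n^{c_0}$ |

Thus the reduction from two dimensions to one, which loses nothing when the density is known, is exponentially costly when it is estimated. Even the bivariate local MGF achieves only the square root of the best rate. To attain the best rate for a unit with an ordinary sample variance, one must use units whose sample variances are of order $\log n$.

Several tools come from earlier work. Three-circle arguments were used in minimax theory by Polyanskiy, Suresh and Wu (2017). The one-variable mechanism behind the rate $1/\log\log n$ is familiar from analytic continuation along a strip (Trefethen, 2020) and from polynomial approximation with weight $e^{-|x|}$ (Freud, Giroux and Rahman, 1978). The exponent $1/4$ has a two-variable origin. The complexified domain of the MGF identity is equivalent to the unit ball of $\mathbb C^2$ under the standard Cayley transform (Rudin, 1980). The main work is to construct priors that attain the resulting bounds while remaining indistinguishable throughout a window.

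Section 2 defines the windows and classes of priors. Section 3 treats point estimation, and Section 4 treats posterior probabilities, intervals and tests. Section 5 concludes. All proofs appear in the Supplementary Material.

## 2 Model and Observation Windows

Assume (1) for $n$ independent units, with $x_i$ and $s_i^2$ conditionally independent, $(\theta_i,\sigma_i^2)\sim G$, and $k\ge2$ fixed. Write
$$y=ks^2,\qquad v=\frac1{2\sigma^2},\qquad d=\frac{k+1}2,$$
and regard $G$ as a law for $(\theta,v)$. The marginal density of $(x,y)$ is $c_ky^{k/2-1}h_G(x,y)$, where
$$h_G(x,y)=\int v^d\exp\big[-v\{(x-\theta)^2+y\}\big]\,dG(\theta,v).\tag{2}$$

Fix a target observation $(x_0,y_0)$ with $y_0>0$, and a threshold $z$. The estimands are
$$F_G(z)=\mathbb P_G(\theta\le z\mid x_0,y_0),\qquad \bar\theta_G=\mathbb E_G(\theta\mid x_0,y_0),\qquad \theta^{\rm w}_G=\frac{\mathbb E_G(v\theta\mid x_0,y_0)}{\mathbb E_G(v\mid x_0,y_0)}.$$
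Put $T_0=(x_0-z)^2+y_0$. In this notation, Zhao and Sugasawa's identity for $W(z)=(\theta-z)/\sigma^2$ reads
$$\mathbb E_G\{e^{tW(z)}\mid x_0,y_0\}=\frac{h_G\{x_0+t,\;T_0-(x_0+t-z)^2\}}{h_G(x_0,y_0)},\qquad (x_0+t-z)^2<T_0.\tag{3}$$
It uses the marginal density only on the arc $(x-z)^2+y=T_0$.

An estimator is *based on a window* $\mathcal W\subset\mathbb R\times(0,\infty)$ if it depends on the sample only through the observations in $\mathcal W$. We consider three kinds of window.

- The *arc window* is $\mathcal A_n=\{|(x-z)^2+y-T_0|\le n^{-\gamma}\}$, with $0<\gamma<1/2$.
- A *bounded window* is a fixed Borel set with nonempty interior on which $s^2$ is bounded. It need not be bounded in $x$.
- The *strip* is $\mathcal S_D=\{s^2\le D\}$, with $1\le D\le\infty$.

Define
$$R_n(F;\mathcal W,\mathcal G)=\inf_{\hat F\text{ based on }\mathcal W}\ \sup_{G\in\mathcal G}\mathbb E_G|\hat F-F_G(z)|,$$
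and similarly for $\bar\theta$ and $\theta^{\rm w}$.

Let $\mathcal G_B$ consist of all priors for which $\theta$ has a marginal density bounded by $B$ and $h_G(x_0,y_0)\ge1/B$. No other condition is placed on the variances or on their dependence on the means.

We also use much smaller classes. For $p\ge1$ put
$$e_p(\theta,v)=(1+\theta^2)^{-p}v^pe^{-pv}.$$
Let $g_0$ be any prior density with $g_0\ge ce_p$ for some $c>0$ and $p\ge1$. For a fixed $\epsilon\in(0,1)$, let $\mathcal N$ be the set of prior densities $g$ with $|g-g_0|\le\epsilon g_0$. For example, under $g_0$ the mean may have a Student distribution and the variance an independent inverse gamma distribution, the variance prior of Smyth (2004). We take $B$ large enough that $\mathcal G_{B/2}$ contains at least one such neighborhood.

Constants may depend on all fixed quantities, but not on $n$ or $D$. All bounds are for sufficiently large $n$. Every lower bound below remains valid if the estimator is also given $(|x_i-z|,s_i^2)$ for all $n$ units.

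## 3 Tweedie's Formula on a Window

Differentiating (2) gives
$$\theta^{\rm w}_G=x_0-\frac{\partial_xh_G(x_0,y_0)}{2\,\partial_yh_G(x_0,y_0)},\qquad \bar\theta_G=x_0+\frac{\int_{y_0}^\infty\partial_xh_G(x_0,y)\,dy}{2h_G(x_0,y_0)}.\tag{4}$$
The first identity is the formula of Banerjee et al. and of Zhao and Sugasawa. The second is a form of Ho's formula. Since $h_G$ is analytic, its values on any open set determine both rules. The statistical difficulty of the two rules is nevertheless very different.

**Theorem 3.1.** *There is $c_0>0$ such that, uniformly in $1\le D\le n^{c_0}$,*
$$R_n(\bar\theta;\mathcal S_D,\mathcal G_B)\asymp(D\log n)^{-k/2}.$$
*For every bounded window $\mathcal W$, there is $c>0$ such that*
$$R_n(\bar\theta;\mathcal W,\mathcal G_B)\asymp(\log n)^{-k/2},\qquad R_n(\theta^{\rm w};\mathcal W,\mathcal G_B)\lesssim n^{-c}.$$

Taking $D=n^{c_0}$ shows that the whole sample gives a polynomial rate for the posterior mean. Recovering that mean from the local MGF, as Zhao and Sugasawa suggest in their second remark, therefore replaces a polynomial rate by a logarithmic one.

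The least favorable priors have variances of order $D\log n$. Requiring $\mathbb E_G(|\theta|^r+\sigma^r)\le M$, with $M$ large, still leaves the lower bound $c(D\log n)^{-(k+r)/2}$.

## 4 Limits of Posterior Distribution Approximation

### 4.1 Posterior cumulative distribution function

We first allow the estimator a two-dimensional window, as bivariate MGF inversion would require.

**Theorem 4.1.** *Uniformly in $1\le D\le\infty$,*
$$R_n(F;\mathcal S_D,\mathcal G_B)\asymp\{\min(D,\log n)\log n\}^{-1/4}.$$
*For every bounded window $\mathcal W$,*
$$R_n(F;\mathcal W,\mathcal G_B)\asymp(\log n)^{-1/4}.$$
*Both lower bounds hold with $\mathcal G_B$ replaced by any neighborhood $\mathcal N$.*

The endpoint $D=\infty$ is the familiar deconvolution rate and is included for comparison. At the other end, a small rectangle gives the same rate as a strip containing 99.9% of the sample. The loss occurs even if the only information withheld is the sign of $x_i-z$ for the units outside the strip.

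The exponent has a geometric explanation. The posterior characteristic function of $W(z)$ at frequency $\omega$ is a normalized value of $h_G$ at a complex point. In the unit ball, that point lies at distance of order $\omega^{-4}$ from the boundary. An error $n^{-c}$ in the window becomes an error of roughly $\exp(-c\,\omega^{-4}\log n)$ there. Frequencies beyond $(\log n)^{1/4}$ are therefore lost.

We next consider the univariate reduction.

**Theorem 4.2.** *For every fixed $\gamma\in(0,1/2)$,*
$$R_n(F;\mathcal A_n,\mathcal G_B)\asymp\frac1{\log\log n}.$$
*The lower bound holds with $\mathcal G_B$ replaced by any neighborhood $\mathcal N$. Moreover, for every small $\delta>0$, there are two priors in $\mathcal N$ whose MGFs in (3) agree to relative error $\delta$ on the whole stated interval, while their values of $F_G(z)$ differ by at least $c/\log\log(1/\delta)$.*

The statistical bound covers every inversion of (3) in which the density is estimated with a compactly supported kernel and nonrandom, polynomially small bandwidths. Changing the grid, the regularization or the number of MGF evaluations cannot improve it.

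Zhao and Sugasawa's implementation uses a Gaussian kernel and data-driven bandwidths, so it is not literally based on $\mathcal A_n$. The last assertion still limits any guarantee that rests only on the accuracy of the estimated univariate MGF.

A lower bound on the variances, which Zhao and Sugasawa do not assume, removes almost all of the loss.

**Proposition 4.3.** *Fix $\sigma_0>0$. Over the priors in $\mathcal G_B$ with $\sigma\ge\sigma_0$ almost surely, some estimator based on $\mathcal A_n$ has risk $O\{(\log\log n/\log n)^{1/2}\}$ for $F_G(z)$.*

Theorems 4.1 and 4.2 show that the exponentially thin left tail of an inverse gamma prior is no substitute for this assumption.

### 4.2 Empirical Bayes confidence limits

The same limit applies to the conditional calibration of an interval endpoint.

**Corollary 4.4.** *Fix $\alpha\in(0,1)$. Every endpoint $\hat z$ based on $\mathcal S_D$ satisfies*
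$$\sup_{G\in\mathcal N}\mathbb E_G|F_G(\hat z)-\alpha|\ge c\{\min(D,\log n)\log n\}^{-1/4}.$$

Here the threshold $z$ of Section 2 is the posterior $\alpha$-quantile under $g_0$. A bisection search over a fixed bounded range of thresholds uses many arcs, but they all lie in one bounded window. Its worst-case conditional coverage error is thus at least of order $(\log n)^{-1/4}$.

### 4.3 Null probabilities in multiple testing

To test $\theta_i\le z$ for all units, one computes each posterior null probability from that unit's own arc. One might hope that a given prior is unfavorable for only a few arcs. The next result rules this out.

**Theorem 4.5.** *Let $K\subset\mathbb R\times(0,\infty)$ be a compact rectangle with nonempty interior. For each $(x_0,y_0)\in K$, let $\hat F_{x_0,y_0}$ be based on the arc window of $(x_0,y_0)$, with $\gamma$ fixed and the family jointly measurable. Then*
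$$\sup_{G\in\mathcal N}\int_K\mathbb E_G\big|\hat F_{x_0,y_0}-\mathbb P_G(\theta\le z\mid x_0,y_0)\big|\,dx_0\,dy_0\ge\frac c{\log\log n}.$$

## 5 Concluding Remarks

The local MGF identifies the posterior, but over $\mathcal G_B$ it does not support rate-optimal estimation of posterior probabilities or of the posterior mean. For probabilities, passing from one arc to a two-dimensional window improves $1/\log\log n$ to $(\log n)^{-1/4}$. Further improvement requires larger sample variances or stronger assumptions on the prior.

These are worst-case statements about conditional quantities. They make no claim about marginal coverage or false discovery rates. Exact constants and growing degrees of freedom remain open.

## Supplementary Material

### S.1 Notation

Translate so that $z=0$. This changes $e_p$ only by bounded factors. Put
$$u=2v\theta,\qquad T=x^2+y,\qquad \ell(\theta,v)=v^de^{-v\{(x_0-\theta)^2+y_0\}}.$$
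Define $h_\nu$ by (2) for any finite complex measure $\nu$, and identify densities with measures. The function $h_\nu$ is holomorphic on
$$\mathcal U=\{(x,y)\in\mathbb C^2:\varrho>0\},\qquad \varrho=\operatorname{Re}y-(\operatorname{Im}x)^2=\operatorname{Re}T-(\operatorname{Re}x)^2.$$
Indeed, its integrand has modulus $v^de^{-v\{(\operatorname{Re}x-\theta)^2+\varrho\}}$. This also gives
$$|h_\nu|\le C\|\nu\|\varrho^{-d},\tag{S1}$$
where $\|\nu\|$ is the total variation norm.

A tilde denotes the same function in the coordinates $(x,T)$. Thus $\tilde h_\nu(x,T)=\int v^de^{-v\theta^2}e^{ux-vT}d\nu$, and for $A\ge0$,
$$\tilde h_\nu(x_0+i\xi,\,T_0+A+i\tau)=\int e^{i\xi u-i\tau v}e^{-Av}\ell\,d\nu.\tag{S2}$$

We use the following standard consequence of the two-constants theorem. It is obtained one variable at a time and then along a chain of polydiscs.

**(P)** If $f$ is holomorphic on a connected open set in $\mathbb C$ or $\mathbb C^2$, $|f|\le M$, and $|f|\le Me^{-\Lambda}$ on a nondegenerate real box in that set, then $|f|\le Me^{-c\Lambda}$ on any given compact subset. Here $c>0$ depends only on the three sets.

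### S.2 Propagation of estimation error

For a strip with $D<\infty$, let $Q=[-1,1]\times[k/2,k]$. For a bounded window, let $Q$ be a nondegenerate compact rectangle inside it, and set $D=1$ in the upper bounds. In both cases,
$$Q_b=\{(\sqrt b\,x,by):(x,y)\in Q\}$$
lies in the window for $1\le b\le D$.

**Lemma S.1.** *For any class of priors and each of these windows, there are $a>0$ and an estimator $\hat G$ in the class, based on the window, with the following property. Put $\nu=\hat G-G$ and $\Lambda=a\log n$. With probability at least $1-Cn^{-a}$, uniformly in $G$,*
$$|h_\nu|\le b^{-d}e^{-\Lambda}\quad\text{on }Q_b,\qquad 1\le b\le D.$$
*For the arc window, the conclusion is instead $|\tilde h_\nu(x,T_0)|\le e^{-\Lambda}$ on a fixed real interval around $x_0$.*

*Proof.* Let $\rho(P,P')$ be the supremum of $|P(E)-P'(E)|$ over rectangles $E$ contained in the window. For the arc, use rectangles in $(x,T)$. The empirical law $P_n$ and marginal law $P_G$ satisfy $\mathbb E\rho(P_n,P_G)\le Cn^{-1/2}$ with a universal constant (Kiefer, 1961).

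Choose $\hat G$ to minimize $\rho(P_n,P_{\hat G})$ up to $1/n$. Searching a countable subclass whose marginals are dense in $L^1$ makes this choice measurable. By Markov's inequality, $\rho(P_{\hat G},P_G)\le3n^{\beta-1/2}$ with probability at least $1-Cn^{-\beta}$.

By (S1) and Cauchy's estimates, marginal densities are Lipschitz on compact subsets of $\mathbb R\times(0,\infty)$, uniformly over all priors. Averaging over squares of side $n^{-\beta}$ gives
$$|h_\nu|\le C(n^{-\beta}+n^{3\beta-1/2})\quad\text{on }Q.$$
The map $(\theta,v)\mapsto(\theta/\sqrt b,bv)$ replaces $h_\nu(x,y)$ by $b^dh_\nu(\sqrt b\,x,by)$. The corresponding rescaling of the data preserves rectangles, so the same bound holds for $b^d|h_\nu|$ on $Q_b$.

On the arc, rectangles with sides $n^{-\beta}$ and $n^{-\gamma}$ give the bound $C(n^{-\beta}+n^{-\gamma}+n^{2\beta+\gamma-1/2})$. Choose $\beta$, and then $a$, small enough. ∎

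**Lemma S.2.** *Suppose $\|\nu\|\le2$ and $|h_\nu|\le b^{-d}e^{-\Lambda}$ on $Q_b$. With $w=y+x^2/2$,*
$$|h_\nu(x,y)|\le C\varrho^{-d}\exp\left(-\frac{c\Lambda b\varrho}{|w+b|^2}\right)\qquad\text{on }\mathcal U.$$

*Proof.* By rescaling, assume $b=1$. Since $\varrho=\operatorname{Re}w-|x|^2/2$, the map
$$Z=\frac{(\sqrt2\,x,\;w-1)}{w+1}$$
is a biholomorphism of $\mathcal U$ onto the unit ball, and $1-|Z|^2=4\varrho/|w+1|^2$. By (S1), the function $f(Z)=(w+1)^{2d}h_\nu$ satisfies $|f|\le C(1-|Z|^2)^{-d}$.

The image of $Q$ contains a real square, so (P) gives $|f|\le Ce^{-c\Lambda}$ for $|Z|\le1/2$. For $|Z|>1/2$, apply the three-circle theorem on the complex line through $0$ and $Z$, with radii $1/2$, $|Z|$ and $(1+|Z|)/2$. The inner circle receives exponent at least $c(1-|Z|^2)$. Hence
$$|f(Z)|\le C(1-|Z|^2)^{-d}e^{-c\Lambda(1-|Z|^2)},$$
which is the claim. ∎

The three estimands are bounded on $\mathcal G_B$; for $\theta^{\rm w}$ and $\bar\theta$ this is checked below. The exceptional event in Lemma S.1 therefore contributes $O(n^{-a})$ to each risk. We use plug-in estimators and work outside this event.

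### S.3 Proof of Theorem 3.1

*Upper bounds.* Lemma S.2 and Cauchy's estimates show that $h_\nu$ and its first derivatives are $O(n^{-c})$ at $(x_0,y_0)$. For $G\in\mathcal G_B$ and small fixed $t>0$,
$$-\partial_yh_G(x_0,y_0)=\int v\ell\,dG\ge t(1/B-t^d)>0.$$
By (4), $\theta^{\rm w}_G$ is bounded and its plug-in error is $O(n^{-c})$.

Next put
$$L_\nu=\int(\theta-x_0)\ell\,d\nu=\frac12\int_{y_0}^\infty\partial_xh_\nu(x_0,y)\,dy.$$
Then $|L_G|\le C$ and $\bar\theta_G=x_0+L_G/h_G(x_0,y_0)$.

For real $y\ge y_0$, apply Lemma S.2 on the disc $|x-x_0|\le\sqrt y/2$, with $b$ the point of $[1,D]$ nearest to $y$. On this disc, $\varrho\ge3y/4$ and $|w+b|\le C(y+b)$. Cauchy's estimate gives
$$|\partial_xh_\nu(x_0,y)|\le Cy^{-k/2-1}\exp\{-c\Lambda\min(1,D/y)\}.$$
Integrating, $|L_\nu|\le Cn^{-c}+C(D\Lambda)^{-k/2}$. For small $c_0$ and $D\le n^{c_0}$, the last term dominates all the other errors.

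*Lower bounds.* A bounded window lies in a fixed strip, so it suffices to treat strips. Let $N=\lceil3\log n\rceil$ and define the real function $\lambda$ by
$$\int_0^\infty e^{-yv}\lambda(v)\,dv=\Big(\frac y{y+1/N}\Big)^N-1.$$
It is a polynomial times $e^{-v/N}$. On the imaginary axis, the right side has modulus at most $\min(2,1/|y|)$. Plancherel's theorem gives $\|\lambda\|_2\le C$.

Write $\phi_\tau$ for the $N(0,\tau)$ density, and set
$$\nu_1(d\theta,dv)=-\phi'_{2-1/(2v)}(\theta)\,d\theta\;v^{-k/2}\{\delta_1(dv)+1_{v>1}\lambda(v-1)\,dv\}.$$
This measure is odd in $\theta$. Since $k\ge2$, the Cauchy–Schwarz inequality shows that $\|\nu_1\|\le C$ and that $|\nu_1|$ has a bounded $\theta$-density. The atom at $v=1$ gives $\|\nu_1\|\ge c$. By normal convolution,
$$h_{\nu_1}(x,y)=-\sqrt\pi\,\phi_2'(x)\,e^{-y}\Big(\frac y{y+1/N}\Big)^N.$$

Let $A=kDN$, and let $\nu$ be the image of $\nu_1$ under $(\theta,v)\mapsto(\sqrt A\,\theta,v/A)$. Then $h_\nu(x,y)=A^{-d}h_{\nu_1}(x/\sqrt A,y/A)$. Since $\phi_2''(0)<0$ and $\{y/(y+1/N)\}^N\ge e^{-1/y}$,
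$$L_\nu\ge cA^{-k/2},\qquad |h_\nu(x_0,y_0)|\le CA^{-(k+1)/2}.$$
On the strip, $y/A\le1/N$, so $\int_{\mathcal S_D}y^{k/2-1}|h_\nu|\le C2^{-N}=o(1/n)$.

Fix $G_0\in\mathcal G_{B/2}$ and put
$$G_\pm=\frac{G_0}2+\frac{|\nu|\pm\nu}{2\|\nu\|}.$$
These priors belong to $\mathcal G_B$ for large $n$, and their posterior means differ by at least $cA^{-k/2}$. Because $h_\nu$ is odd in $x$, they give the same law to $(|x|,y)$. The laws of the available $n$-sample data are thus at total variation distance $o(1)$. Le Cam's two-point bound completes the proof.

For the remark on moments, take $G_0$ with finite $r$th moments and replace the weight $1/2$ of the second component by $A^{-r/2}$. ∎

### S.4 Upper bounds for posterior probabilities

Fix a probability density $J$ with finite first absolute moment whose Fourier transform is supported in $[-1,1]$. For $\xi\ge1$ and $j=0,1,\dots$, put
$$J_\xi(t)=\xi J(\xi t),\qquad I_\xi=1_{[-\xi,0]}*J_\xi,\qquad \chi_j(v)=(1-|v-j|)_+.$$
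The $\chi_j$ sum to one on $v>0$. The Fourier transform of $I_\xi$ is supported in $[-\xi,\xi]$ and has $L^1$ norm at most $2\xi^2$.

**Lemma S.3.** *If $\nu$ is the difference of two priors in $\mathcal G_B$, then*
$$\int|1_{u\le0}-I_\xi(u)|\,\chi_j\ell\,d|\nu|\le Ce^{-cj}/\xi.$$

*Proof.* The definition of $\ell$ gives
$$(1+|u|)\chi_j\ell\le Ce^{-cj},\qquad \chi_j\ell\le Ce^{-cj}\min(1,v^d).$$
If $|u|\le|t|$, then $v\le|t/\theta|$. Since the $\theta$-densities are bounded and $d>1$,
$$\int1_{|u|\le|t|}\,\chi_j\ell\,d|\nu|\le Ce^{-cj}\int\min(1,|t/\theta|^d)\,d\theta\le Ce^{-cj}|t|.$$
Now integrate the inequality
$$|1_{u\le0}-1_{[-\xi,0]}(u-t)|\le1_{|u|\le|t|}+(|u|+|t|)/\xi$$
against $\chi_j\ell\,d|\nu|\,J_\xi(t)\,dt$. ∎

For every window, the denominator error $h_\nu(x_0,y_0)$ is $O(n^{-c})$. It remains to bound $\int1_{u\le0}\,\ell\,d\nu$.

*Theorem 4.1.* We may assume $D\le\log n$. Put $\Omega=(D\log n)^{1/4}$, so that $D\le\Omega^2$. Decompose the integral using the $\chi_j$. Terms with $j>C\log\Omega$ contribute $O(1/\Omega)$.

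For each remaining $j$ and a small constant $\eta\in(0,1)$, set
$$\xi^2=\frac{\eta\Omega^2}{j+1},\qquad A=\frac{\log\Omega}{2(j+1)},\qquad b=\max\Big(1,\frac{\eta D}{j+1}\Big).$$
Then $b\le D$, and $\max(1,A,b)\le\xi^2$ for large $n$. By Lemma S.3, replacing $1_{u\le0}$ by $I_\xi(u)$ costs $O(1/\Omega)$ in total.

The function $\chi^*(v)=e^{Av}\chi_j(v)$ has $L^1$ norm at most $\sqrt\Omega$ and Lipschitz constant at most $(1+A)\sqrt\Omega$. Replacing $\chi_j$ by $e^{-Av}(\chi^**J_{\xi^2})$ therefore costs at most $C(1+A)\sqrt\Omega/\xi^2$. These errors sum to $o(1/\Omega)$.

By Fourier inversion and (S2), the resulting $j$th term is at most
$$C\xi^4\sqrt\Omega\ \sup_{|t|\le\xi,\ |\tau|\le\xi^2}|\tilde h_\nu(x_0+it,\,T_0+A+i\tau)|.$$
At these points, $\varrho=y_0+A$ and $|w+b|\le C\xi^2$, with $C$ independent of $\eta$. Lemma S.2 bounds the supremum by
$$C\exp(-c\Lambda bA/\xi^4)\le C\Omega^{-c'/\eta}.$$
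Choose $\eta$ so that $c'/\eta\ge7$. Each of the $O(\log\Omega)$ terms is then $O(\Omega^{-2})$, and the total error is $O(1/\Omega)$. ∎

*Theorem 4.2.* Summing Lemma S.3 over $j$ and using (S2) gives
$$\Big|\int1_{u\le0}\,\ell\,d\nu\Big|\le\frac C\xi+C\xi^2\sup_{|t|\le\xi}|\tilde h_\nu(x_0+it,T_0)|.\tag{S3}$$
Fix $|x_0|<R<\sqrt{T_0}$. By (S1), $\tilde h_\nu(\cdot,T_0)$ is bounded on $|\operatorname{Re}x|<R$. The map $Z=\tan(\pi x/4R)$ sends this strip onto the unit disc, with $1-|Z(x_0+it)|\ge ce^{-C|t|}$.

As in Lemma S.2, (P) and the three-circle theorem bound the supremum in (S3) by $C\exp(-c\Lambda e^{-C\xi})$. Take $\xi=\eta\log\Lambda$ with $\eta$ small. Then (S3) is $O(1/\log\Lambda)$. ∎

*Proposition 4.3.* Apply Lemma S.1 to the smaller class. Now $v$ is bounded, so $\tilde h_\nu(\cdot,T_0)$ is entire and bounded by $Ce^{C|x|^2}$. By (P), it is at most $Ce^{-c\Lambda}$ on $|x-x_0|\le1$.

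Three circles about $x_0$, with radii $1$, $\xi$ and $2\xi$, bound the supremum in (S3) by $C\exp\{C\xi^2-c\Lambda/\log(2\xi)\}$. Take $\xi=\eta(\Lambda/\log\Lambda)^{1/2}$ with $\eta$ small. ∎

### S.5 Two lemmas for the lower bounds

**Lemma S.4.** *Let $\mathcal W$ be symmetric in $x$ and let $\omega\to\infty$. Suppose that a complex function $g$ satisfies the following conditions, with constants independent of $n$ and $D$:*

*(a) $|g|\le Ce_p$ and $g(-\theta,v)=\overline{g(\theta,v)}$;*

*(b) $\int_{\mathcal W}y^{k/2-1}|h_g|\,dx\,dy=o(1/n)$;*

*(c) the function $\Phi(\xi)=\tilde h_g(x_0+i\xi,T_0)$ satisfies*
$$|\Phi(\xi)|+|\Phi'(\xi)|\le C(1+|\xi-\omega|)^{-3},\qquad \operatorname{Re}\int\Phi\ge c.$$

*Put $\nu=\operatorname{Im}g$ and fix $\delta>0$. Any $G_\pm\in\mathcal N$ with $G_+-G_-=\delta\nu$ satisfy $F_{G_+}(0)-F_{G_-}(0)\ge c/\omega$, and the laws of the available data are at total variation distance $o(1)$. Consequently, the two risks of any estimator based on $\mathcal W$ sum to at least $c/\omega$, and $R_n(F;\mathcal W,\mathcal N)\ge c/\omega$.*

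*Proof.* By (S2) and the Dirichlet integral,
$$\int\operatorname{sign}(u)\,\ell g=\frac1{\pi i}\int_0^\infty\frac{\Phi(\xi)-\Phi(-\xi)}\xi\,d\xi=\frac1{\pi i\omega}\int\Phi+O(\omega^{-2}).$$
For the last equality, use the bound on $\Phi'$ when $|\xi|\le1$. Use $|1/\xi-1/\omega|\le2|\xi-\omega|/\omega^2$ when $|\xi-\omega|\le\omega/2$, and the bound on $\Phi$ elsewhere.

Also $h_\nu(x_0,y_0)=\operatorname{Im}\Phi(0)=O(\omega^{-3})$. Taking imaginary parts gives
$$\int1_{\theta\le0}\,\ell\nu=\frac{\operatorname{Re}\int\Phi}{2\pi\omega}+O(\omega^{-2}).$$
Since $h_G(x_0,y_0)\asymp1$ on $\mathcal N$, the separation follows.

By (a), $h_\nu$ is odd in $x$, so the law of $(|x|,y)$ outside the window is unchanged. Condition (b) then gives the total variation bound. Finally, $\int\nu=0$, so $g_0\pm\delta\nu/2\in\mathcal N$ for small $\delta$. Le Cam's two-point bound applies. ∎

The next lemma, of Paley–Wiener type, turns holomorphic functions into perturbations of the prior. Put $q=2p+d+3$ and
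$$\zeta=T-\tfrac12(x-i\omega)^2,\qquad\text{so that}\qquad\operatorname{Re}\zeta=\varrho+\tfrac12|x-i\omega|^2.\tag{S4}$$

**Lemma S.5.** *Let $H$ be holomorphic on $\mathcal U$, with $|H|\le|1+\zeta|^{-q}$ and $H(-\bar x,\bar y)=\overline{H(x,y)}$. Then $H(x,y+p)=h_g(x,y)$ for a function $g$ satisfying condition (a), with a constant independent of $\omega$ and $H$.*

*Proof.* For real $a,b$ with $\varrho=b-a^2>0$, put $x=a+i\xi$ and $T=b+i\tau$, and define
$$\mu(u,v)=\frac1{4\pi^2}\iint\tilde H(x,T)e^{-ux+vT}\,d\xi\,d\tau.$$
By Cauchy's theorem and the decay of $H$, this does not depend on $(a,b)$. Integrating the bound on $H$ first in $\tau$ and then in $\xi$, using (S4), gives
$$|\mu(u,v)|\le Ce^{-ua+vb}(1+\varrho+a^2)^{3/2-q}.$$

For $v\le0$, letting $b\to\infty$ shows that $\mu=0$. For $v>0$, take $a=\theta=u/(2v)$ and $\varrho=1/v$. Then
$$|\mu(u,v)|\le Ce^{-v\theta^2}(1+\theta^2+1/v)^{3/2-q}.$$
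This bound justifies Fourier inversion, which gives $\tilde H(x,T)=\iint e^{ux-vT}\mu\,du\,dv$.

Since $du=2v\,d\theta$, the required function is
$$g(\theta,v)=2v^{1-d}e^{v\theta^2-pv}\mu(2v\theta,v).$$
The inequality $q-3/2\ge2p+d-1$ gives $|g|\le Ce_p$. Taking $a=0$ in the definition of $\mu$ gives $\mu(-u,v)=\overline{\mu(u,v)}$, and hence the symmetry of $g$. ∎

### S.6 Lower bound in Theorem 4.1

It suffices to treat strips. First let $D\le\log n$. For a small constant $\kappa>0$, put
$$N=\lceil8\log n\rceil,\qquad D'=kD+p,\qquad\omega^4=ND'/\kappa.$$
If $\kappa$ is small and $n$ is large, then $\omega^2\ge12D'$ and $\kappa\omega^2\ge1$.

We construct a factor $e^{-\varphi}$ that is bounded by one on $\mathcal U$, close to one where $|\zeta|$ is moderate, and very small on the real strip. For $\operatorname{Re}y>0$, let
$$\psi(y)=N\int_0^{D'}\frac{dt}{y+t},\qquad r(y)=\psi(y)-\psi(\omega^2)-\psi'(\omega^2)(y-\omega^2).$$
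On $\mathcal U$, define
$$\varphi=r(y)+256\kappa\omega^2\frac\zeta{\zeta+\omega^2}.$$

*Step 1: $\operatorname{Re}\varphi\ge0$ on $\mathcal U$.* We have $\operatorname{Re}\psi\ge0$, $\psi(\omega^2)\le\kappa\omega^2$, $0\le-\psi'(\omega^2)\le\kappa$ and $|\psi''(y)|\le2\kappa\omega^4/|y|^3$. Therefore
$$\operatorname{Re}r(y)\ge\operatorname{Re}\psi(y)-2\kappa\omega^2,\tag{S5}$$
$$|r(y)|\le8\kappa|y-\omega^2|^2/\omega^2\qquad\text{if }|y-\omega^2|\le\omega^2/2.\tag{S6}$$

Put $x'=x-i\omega$ and $S=|\zeta|^2+\omega^2\operatorname{Re}\zeta$. By (S4),
$$y-\omega^2=\zeta-x'^2/2-2i\omega x',\qquad |x'|^2\le2\operatorname{Re}\zeta.$$
Hence $|y-\omega^2|^2\le16S$. Also,
$$\operatorname{Re}\frac\zeta{\zeta+\omega^2}=\frac S{|\zeta+\omega^2|^2}\ge\frac S{2S+\omega^4}.$$

If $S\le\omega^4/64$, then (S6) gives $|r|\le128\kappa S/\omega^2$. The second term of $\varphi$ has real part at least this large. If $S>\omega^4/64$, that real part is at least $256\kappa\omega^2/66>2\kappa\omega^2$, and (S5) applies.

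*Step 2: $|e^{-\varphi}-1|\le512\kappa|\zeta|$ on $\mathcal U$.* By Step 1, $|e^{-\varphi}-1|\le\min(2,|\varphi|)$. If $|\zeta|\le\omega^2/128$, then $S\le2\omega^2|\zeta|\le\omega^4/64$, and each term of $\varphi$ has modulus at most $256\kappa|\zeta|$. Otherwise, $512\kappa|\zeta|\ge4\kappa\omega^2\ge2$.

*Step 3: smallness on the strip.* For real $x$ and $0<y\le D'$, (S5) gives
$$\operatorname{Re}\varphi\ge N\log2-2ND'/\omega^2\ge N(\log2-1/6)\ge N/2.$$

*Step 4: the priors.* Apply Lemma S.5 to $H=(1+\zeta)^{-q-1}e^{-\varphi}$. The required bound follows from Step 1, and the symmetry follows from that of $\zeta$ and $r$. We obtain $g$ satisfying (a).

By Step 3, $|h_g|\le n^{-4}(1+x^2/2)^{-q}$ on $\mathcal S_D$. The integral in (b) is therefore $O(D^{k/2}n^{-4})=o(1/n)$.

The decay in (c) follows from (S4) and Cauchy's estimates. At $(x,T)=(x_0+i\xi,T_0+p)$, the gamma integral and the identity $\int e^{t(x_0+i\xi)^2/2}d\xi=\sqrt{2\pi/t}$ give
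$$\int(1+\zeta)^{-q-1}d\xi=\frac{\sqrt{2\pi}\,\Gamma(q+1/2)}{\Gamma(q+1)(1+p+T_0)^{q+1/2}}>0.$$
By Step 2, $\int\Phi$ differs from this constant by at most $512\kappa\int(1+\xi^2/2)^{-q}d\xi$. Thus (c) holds for small $\kappa$. Lemma S.4 gives the lower bound $c/\omega\asymp(D\log n)^{-1/4}$.

For $D>\log n$, take $\omega^2=4\log n$ and $g=e^{-v\theta^2-i\omega u}1_{1\le v\le2}$. A Gaussian integral gives
$$h_g=\sqrt{\pi/2}\int_1^2v^{k/2}e^{-v\zeta}\,dv.$$
At real points, $|h_g|\le Cn^{-2}e^{-y-x^2/2}$. Also, $\Phi$ is a fixed Schwartz function of $\xi-\omega$ with positive integral. Lemma S.4 applies to the whole sample space and gives $c(\log n)^{-1/2}$. ∎

### S.7 Lower bound in Theorem 4.2

Fix $T_1\ge T_0$ and put $R=T_1+p+1$. Let $N$ be a multiple of four with $N\sim C_1\log n$, where $C_1$ is large. Set
$$\omega=\frac{8R}\pi\log N,\qquad\Psi(x)=e^{(x-i\omega)^2}\tan^N\!\Big(\frac{\pi x}{4R}\Big),\qquad|\operatorname{Re}x|\le R.$$
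On this strip the tangent has modulus at most one, so $|\Psi(x)|\le Ce^{-(\operatorname{Im}x-\omega)^2}$. Fourier inversion and a shift of contour give
$$\Psi(x)=\int e^{ux}\mu(u)\,du\quad(|\operatorname{Re}x|<R),\qquad|\mu(u)|\le Ce^{-R|u|}.$$
Since $\Psi$ is real on the imaginary axis, $\mu(-u)=\overline{\mu(u)}$.

For real $|x|\le R-1$, the modulus of the tangent is bounded away from one. Thus $|\Psi(x)|\le n^{-2}$ there, if $C_1$ is large enough.

For $\operatorname{Im}x\ge\omega/2$, the identity $\tan t-i=-2ie^{2it}/(1+e^{2it})$ shows that the tangent is within $2N^{-2}$ of $i$. Its $N$th power is within $2/N$ of one. Hence
$$\int\Psi(x_0+i\xi)\,d\xi\longrightarrow\sqrt\pi.\tag{S7}$$

We now lift $\mu$ to a function of $(\theta,v)$ that is also hidden slightly off the arc. Fix an integer $m\ge2/\gamma$, and let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. With $v_u=1+|u|/2$, put
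$$\lambda_u(v)=1_{[v_u,v_u+1]}(v)\sum_{j<m}P_j(v-v_u)P_j(-v_u).$$
Then $|\lambda_u|\le Cv_u^m$, and
$$\int P(v)\lambda_u(v)\,dv=P(0)\qquad\text{for every polynomial }P\text{ of degree below }m.\tag{S8}$$

With $u=2v\theta$, define
$$g_*(\theta,v)=2v^{1-d}e^{v\theta^2}\mu(u)\lambda_u(v),\qquad g=e^{T_0v}g_*.$$
On the support of $g_*$ we have $|\theta|\le1$, $v\ge1$ and $|u|\ge2v-4$. There,
$$|g_*|\le Cv^me^{(1-2R)v}\le Ce^{-2T_1v}e_p.\tag{S9}$$
Together with the symmetry of $\mu$, this proves (a).

Changing variables gives
$$\tilde h_g(x,T)=\int e^{ux}\mu(u)\int e^{-v(T-T_0)}\lambda_u(v)\,dv\,du.$$
In particular, $\tilde h_g(x,T_0)=\Psi(x)$. Condition (c) follows from the bound on $\Psi$, Cauchy's estimates and (S7).

On $\mathcal A_n$ we have $|T-T_0|\le n^{-\gamma}$ and $|x|\le R-1$. Expand $e^{-v(T-T_0)}$ to degree $m-1$ and apply (S8). This gives
$$|\tilde h_g(x,T)-\Psi(x)|\le Cn^{-\gamma m}\int(1+|u|)^{2m}e^{-|u|/2}\,du\le Cn^{-2}.$$
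The sets $\mathcal A_n$ are uniformly bounded, so (b) holds. Lemma S.4 gives the lower bound $c/\omega\asymp1/\log\log n$.

On the arc itself, $h_G$ is bounded below uniformly over $\mathcal N$, whereas $|h_g|\le n^{-2}$. The two MGFs in (3) therefore have ratio $1+O(n^{-2})$ throughout the stated interval. Taking $n=\lceil1/\delta\rceil$ proves the last assertion of the theorem. ∎

### S.8 Proofs of Corollary 4.4 and Theorem 4.5

*Corollary 4.4.* Choose $z$ with $F_{g_0}(z)=\alpha$, and use the perturbation $\nu$ of Section S.6 at this threshold. Let $G_\pm=g_0\pm\delta\nu$ with $\delta$ small. Comparing each with $g_0$ by Lemma S.4 gives
$$F_{G_+}(z)\ge\alpha+c/\omega,\qquad F_{G_-}(z)\le\alpha-c/\omega.$$
The error is at least $c/\omega$ under $G_+$ when $\hat z\ge z$, and under $G_-$ when $\hat z<z$. The probabilities of these two events, under the respective priors, sum to at least $1-o(1)$. ∎

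*Theorem 4.5.* In Section S.7, let $T_1$ be the maximum of $T_0$ over $K$. Then $\omega$ and $\nu_*=\operatorname{Im}g_*$ do not depend on the target, and all estimates are uniform over $K$.

Let $a=(a_j)_{j\ge0}$ have independent coordinates, uniform on $[-1,1]$, and put
$$g_a=g_0+\delta\nu_*\sum_{j\ge0}a_j\frac{(2T_1v)^j}{j!}.$$
By (S9) and oddness in $\theta$, every $g_a$ belongs to $\mathcal N$ when $\delta$ is small.

Fix a target in $K$ and let $\tau_j=\tfrac12\{T_0/(2T_1)\}^j$. Then
$$g_{a+\tau}-g_a=\tfrac\delta2e^{T_0v}\nu_*,$$
which is a fixed multiple of the perturbation hidden from that target's arc window.

The set of $a$ for which both $a$ and $a+\tau$ lie in the cube has probability $\prod_j(1-\tau_j/2)\ge1/2$. Translation by $\tau$ preserves the measure on this set. For each such pair, Lemma S.4 shows that the two risks sum to at least $c/\omega$.

The risk averaged over $a$ is therefore at least $c/(4\omega)$ at every target. Integrating over $K$ and applying Fubini's theorem gives a single $g_a$ with the asserted integrated risk. ∎
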